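# Locating the Maximum of a Regression Function When Only the Best $r$ Points Are Kept

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $\theta$ on $[0,1]^d$ is observed with noise at $n$ random points, whose density is bounded away from zero and infinity, and $\theta(x_0)-\theta(x)$ is of order $|x-x_0|^\rho$. We ask how accurately $x_0$ can be estimated from the $r$ observations with the largest responses. The noise law is known, and its reciprocal hazard rate is monotone and Lipschitz in the right tail. This admits all log-concave and all Student laws. We find the minimax risk up to constant factors, for every $r$ from $1$ to a small fixed fraction of $n$. If the design density is known and the hazard rate is bounded away from zero in the tail, the risk is of order $(\sum_{j\le r}A_j^{-D})^{-1/D}$, where $D=2\rho+d$ and $A_j$ is the maximal risk of the average of the best $j$ points. If the design density is unknown, then, under one more regularity condition, each term after the first is multiplied by the square of a local extreme-value index. With an unknown design, normal noise requires $r\gg(\log n)^2$ to improve on the rate of the single best point, and logistic noise requires $r\gg n^{2/3}$ for uniform consistency. Both rates are attained from the ranked list of locations, without the response values.

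*AMS subject classifications:* 62G05, 62G30, 62G32, 62C20.

*Key words and phrases:* concomitants of order statistics, peak estimation, hazard rate, truncated sample, minimax rate.

## 1. Introduction

Suppose that $Y_i=\theta(X_i)+\varepsilon_i$ for $1\le i\le n$, and that we want the point $x_0$ at which $\theta$ is largest. Write $Y_{(1)}>\dots>Y_{(n)}$ for the ordered responses and $X_{(j)}$ for the design point that produced $Y_{(j)}$. The best-$r$-points average of Changchien [4] is $\bar X_r=r^{-1}\sum_{j\le r}X_{(j)}$.

Chen, Huang and Huang [5] gave upper bounds on its error for fixed $r$ and two families of light-tailed noise. They argued that it fails for double exponential or heavier noise, and they left the case $r\to\infty$ open. They also recalled a question of Banks [3]: can a process be optimized from the best tenth of its records?

Their bounds concern one rule for combining the best points. We ask how much the points themselves contain:

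*If all but the best $r$ observations are thrown away, how well can any procedure locate $x_0$?*

The answer separates the failures caused by averaging from those caused by selection. We determine it up to constants for $r\le\kappa n$, with $\kappa$ a small constant. We use the peak condition of [5], and a known noise law with a regular right tail (Condition H below). The class of noise laws meets all three extreme-value domains of attraction.

The answer depends on whether the design density is known. Once the other points are discarded, a cluster of good points may reflect either a high value of $\theta$ or frequent sampling. The cost of this ambiguity is governed by the derivative of the reciprocal hazard rate, the quantity in the von Mises condition. If this derivative has a nonzero limit, the rate is unchanged. If the tail is exactly exponential, uniformly consistent estimation becomes impossible.

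Several lines of earlier work are related.

* Limit laws for extremes of selected concomitants are given by Nagaraja and David [14] and by Chu, Huang and Chen [6]. Meunier et al. [12] study averages of the best points for a smooth function observed without noise.
* For peak estimation from the full sample, see Müller [13], Akhavan, Gogolashvili and Tsybakov [1], and their references. Arias-Castro, Qiao and Zheng [2] show that, under our peak condition, the highest cell of a histogram estimates the mode of a density at the optimal rate $n^{-1/(2\rho+d)}$.
* The information in extreme observations about the parameter of an i.i.d. sample is studied by Janssen and Marohn [11], Falk [9], and Di Tillio, Ottaviani and Sørensen [7].

We know of no earlier minimax rate for a regression peak in the experiment formed by the best $r$ points.

The proofs borrow three ideas. The comparison of histogram cells follows [2]. The weighting of geometrically spaced quantile levels is close to the method of Wang and Gao [15] for a location parameter. The lower bound for unknown design uses an inequality form of the hazard-rate expression for Fisher information of Efron and Johnstone [8].

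Section 2 states the theorems, and Section 3 supplies the tail estimates. Section 4 explains the rates and evaluates them for standard noise laws. The proofs are in Section 5.

## 2. The Main Results

Let $C=[0,1]^d$ with the maximum norm $|\cdot|$. Fix $\rho>0$, $0<c_-<c_+$ and $b>1$, and put $D=2\rho+d$. Let $\Theta$ be the set of continuous functions $\theta$ on $C$ such that, for some $x_0\in C$,

$$c_-|x-x_0|^\rho\le \Delta(x):=\theta(x_0)-\theta(x)\le c_+|x-x_0|^\rho,\qquad x\in C. \tag{1}$$

Let $\mathcal G$ be the set of densities $g$ on $C$ with $1/b\le g\le b$. For $d=1$ and $\rho\ge1$, this is the setting of Example 1 in [5].

The $X_i$ are i.i.d. with density $g\in\mathcal G$. The $\varepsilon_i$ are i.i.d., independent of the $X_i$, and have a known continuous distribution function $F$. Put $S=1-F$, and let $\omega\le\infty$ be the right endpoint of $F$.

**Condition H.** There are $K\ge1$ and $t_0$, with $0<S(t_0)\le 1/2$, for which the following hold on $[t_0,\omega)$.

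(1) $F$ has a positive density $f$. With $\lambda=f/S$, the function $1/\lambda$ is monotone and Lipschitz, and its derivative $\gamma=(1/\lambda)'$ satisfies $|\gamma|\le K$.

(2) For a version of $\gamma$, $|\gamma(t')|\le K|\gamma(t)|$ whenever $1/2\le S(t')/S(t)\le2$.

Part (2) is needed only when the design is unknown.

**Example 1.** Every log-concave density satisfies H(1), with $t_0$ the median. Indeed, $F$ and $S$ are then log-concave, so $-f/S\le f'/f\le f/F$ almost everywhere on the support. Hence $\gamma=-1-Sf'/f^2\in[-2,0]$ beyond the median.

If $\gamma(t)$ converges as $t\uparrow\omega$, its limit is the extreme-value index of $F$. If $1/\lambda$ is differentiable and this limit is nonzero, both parts of Condition H hold. They also hold for the normal, logistic and double exponential laws; see Section 4.

Define $t_j$ by $n\int_C S(t_j+|x|^\rho)\,dx=j$. This is the upper $j/n$ quantile of the response for a reference peak. Put

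$$\lambda_j=\lambda(t_j),\qquad \gamma_j=\gamma(t_j),\qquad w_j=(1+\lambda_j)^{-1/\rho}.$$

We compare three risks:

$$A_r=\sup_{\theta,g}E|\bar X_r-x_0|,\qquad M_r(g)=\inf_{\hat x}\sup_{\theta}E|\hat x-x_0|,\qquad M_r^*=\inf_{\hat x}\sup_{\theta,g}E|\hat x-x_0|.$$

Here $\theta\in\Theta$, $g\in\mathcal G$, and $\hat x$ ranges over functions of $(X_{(j)},Y_{(j)})_{j\le r}$. By Jensen's inequality, allowing randomized estimators changes nothing.

The constant $\kappa>0$ below, and all constants implied by $\lesssim$ and $\asymp$, depend only on $F,t_0,K,d,\rho,c_\pm$ and $b$.

**Theorem 1.** *Under H(1), $A_r\asymp w_r$ for $1\le r\le\kappa n$.*

**Theorem 2.** *Under H(1), for $1\le r\le\kappa n$ and $g\in\mathcal G$,*

$$M_r(g)\asymp\Big(w_1^{-D}+\sum_{j=1}^r\lambda_j^2w_j^{-d}\Big)^{-1/D}.$$

*The upper bound is attained by a function of $(X_{(1)},\dots,X_{(r)})$. The lower bound persists if $\theta(x_0)$ and all $n$ design points are revealed.*

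**Theorem 3.** *Under H(1) and H(2), for $1\le r\le\kappa n$,*

$$M_r^*\asymp\Big(w_1^{-D}+\sum_{j=1}^r\gamma_j^2\lambda_j^2w_j^{-d}\Big)^{-1/D}.$$

*The upper bound is attained by a function of $(X_{(1)},\dots,X_{(r)})$. The lower bound persists if $\theta(x_0)$ is revealed.*

If $\lambda$ is bounded away from zero, then $\lambda_j\asymp w_j^{-\rho}$, and the theorems combine as follows.

**Corollary.** *Assume H(1) and $\inf_{[t_0,\omega)}\lambda>0$, as is the case for every log-concave density. Then, for $1\le r\le\kappa n$,*

$$M_r(g)^{-D}\asymp\sum_{j=1}^rA_j^{-D}.$$

*If H(2) also holds, then $(M_r^*)^{-D}\asymp A_1^{-D}+\sum_{j=2}^r\gamma_j^2A_j^{-D}$.*

*Remark 1.* Lemma 1 below gives $w_r\gtrsim w_1$. Thus averaging never improves the worst-case rate over $\Theta$, although it may help for a symmetric peak.

*Remark 2.* The proof of Theorem 1 uses the tail $S$ only up to constant factors. It therefore applies to any continuous law whose tail is of the same order as one satisfying H(1). This includes both families of [5]. For $d=1$ and fixed $r$, it gives

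$$A_r\asymp n^{-1/(1+(k+1)\rho)}\quad\text{if } S(t)\asymp(\omega-t)^{k+1},$$

$$A_r\asymp(\log n)^{-(v-1)/(v\rho)}\quad\text{if } S(t)\asymp t^{-u}e^{-Bt^v},\ v>1.$$

These rates remove a power of $\log n$ from the first bound of [5] and a power of $\log\log n$ from the second. In the statement of Theorem 2 of [5], the second exponent of $\log n$ lacks the factor $1/\rho$. The factor appears in their Remark 1 and at the end of their proof, and our lower bound shows that it is needed.

## 3. Tail Estimates

Assume H(1) from now on, and put $w(t)=(1+\lambda(t))^{-1/\rho}$. If $\lambda$ is nonincreasing, it is bounded, so that $\omega=\infty$ and $w\asymp1$.

**Lemma 1.** *Let $t_0\le t\le t'<\omega$.*

(a) *$|\log(\lambda(t')/\lambda(t))|\le K\log(S(t)/S(t'))$. Consequently, if $S(t)\asymp S(t')$, then each of $\lambda,f,w$ has the same order at $t$ and $t'$. Under H(2), so does $|\gamma|$.*

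(b) *If $0\le\delta\le w(t)^\rho/(2K)$, then $S(t+\delta)\ge S(t)/e$.*

(c) *$w(t')\lesssim w(t)$.*

(d) *If $0\le\delta\le\max(c_+,1)$ and $t+\delta<\omega$, then*

$$S(t+\delta)\lesssim S(t)e^{-\delta/w(t)^\rho},\qquad \frac{S(t'+\delta)}{S(t+\delta)}\lesssim\frac{S(t')}{S(t)}.$$

*Proof.* For (a), integrate $(\log\lambda)'=-\gamma\lambda$ and $(\log S)'=-\lambda$. The assertion about $|\gamma|$ follows by applying H(2) a bounded number of times.

For (b), note that $w(t)^\rho\le1/\lambda(t)$. The Lipschitz bound therefore gives $\lambda\le2\lambda(t)$ on $[t,t+\delta]\cap[t,\omega)$. So $S\ge S(t)/e$ there, and continuity of $S$ forces $t+\delta<\omega$.

If $\lambda$ is nondecreasing, (c) is immediate and (d) follows from $S(y')/S(y)=\exp(-\int_y^{y'}\lambda)$. If $\lambda$ is nonincreasing, both follow from $w\asymp1$ and $S(t+\delta)\asymp S(t)$. ∎

Adding a constant to $\theta$ does not change the ranked locations, so we take $\theta(x_0)=0$. Put

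$$G(t)=P(Y>t)=\int_CS(t+\Delta(x))g(x)\,dx,\qquad p_j=S(t_j).$$

**Lemma 2.** *The following hold uniformly in $\theta\in\Theta$ and $g\in\mathcal G$.*

(a) *$G(t)\asymp S(t)w(t)^d$ for $t_0\le t<\omega$.*

(b) *For $t_0\le t\le t'<\omega$,*

$$S(t)/S(t')\lesssim G(t)/G(t')\lesssim (S(t)/S(t'))^{1+Kd/\rho}.$$

(c) *There is a constant $\kappa_0>0$ such that $G(t_0)>\kappa_0$ and, for $j\le\kappa_0n$,*

$$t_j\in[t_0,\omega),\qquad nG(t_j)\asymp np_jw_j^d\asymp j.$$

*For such $j$, if $t\ge t_0$ and $nG(t)\asymp j$, then $S(t)\asymp p_j$.*

*Proof.* For the upper bound in (a), integrate the first inequality of Lemma 1(d) and use (1). For the lower bound, apply Lemma 1(b) on $C\cap\{|x-x_0|\le cw(t)\}$ with $c$ small. This set has volume at least $(cw(t))^d$.

Part (b) follows from (a) and Lemma 1(a),(c).

The proof of (a) also applies to the integral defining $t_j$. This gives the displayed assertions of (c), and the last assertion follows from (b). ∎

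## 4. Discussion and Examples

We begin with an informal reading of the rates. The best $j$ points form a cloud of radius about $w_j$. A cube of side $h$ near $x_0$ holds about $j(h/w_j)^d$ of them. Moving the cube by a few multiples of $h$ changes its expected count by a fraction $\lambda_jh^\rho$. The squared signal-to-noise ratio is thus $j\lambda_j^2w_j^{-d}h^D$. Summing over geometrically spaced $j$ and setting the sum equal to one suggests Theorem 2.

If $g$ is unknown, it can absorb such a change in the count. What remains usable is the ratio of the counts in one cube at depths $j$ and $2j$. This ratio changes by a fraction $|\lambda_j-\lambda_{2j}|h^\rho\approx|\gamma_j|\lambda_jh^\rho$, which suggests Theorem 3.

To evaluate the theorems, use $np_jw_j^d\asymp j$.

* If $f(t)\propto(\omega-t)^{\alpha-1}$ near $\omega$, then $\gamma=-1/\alpha$ and $w_j\asymp(j/n)^{1/(\alpha\rho+d)}$.
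* For normal noise, $\lambda(t)\sim t$ and $\gamma(t)\sim-t^{-2}$. Hence $\lambda_j^2\asymp1/|\gamma_j|\asymp\log(n/j)$.
* For logistic noise, $1/\lambda(t)=1+e^{-t}$. Hence $\lambda_j\asymp1$ and $|\gamma_j|\asymp j/n$.
* For double exponential noise, $\lambda=1$ and $\gamma=0$ in the right tail.
* For Student noise with $\alpha$ degrees of freedom, $\gamma\to1/\alpha$ and $\lambda_j\asymp(j/n)^{1/\alpha}$.

**Table I.** Orders of the three risks for $1\le r\le\kappa n$, with $\ell=\log(n/r)$

| Noise | Average, $A_r$ | Known design, $M_r$ | Unknown design, $M_r^*$ |
|---|---|---|---|
| Endpoint, $0<\alpha<2$ | $(r/n)^{1/(\alpha\rho+d)}$ | $n^{-1/(\alpha\rho+d)}$ | as $M_r$ |
| Endpoint, $\alpha=2$ | $(r/n)^{1/D}$ | $(n\log(1+r))^{-1/D}$ | as $M_r$ |
| Endpoint, $\alpha>2$ | $(r/n)^{1/(\alpha\rho+d)}$ | $A_r\,r^{-1/D}$ | as $M_r$ |
| Normal | $\ell^{-1/(2\rho)}$ | $A_r\,r^{-1/D}$ | $A_r(1+r/\ell^2)^{-1/D}$ |
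| Logistic | $1$ | $r^{-1/D}$ | $(1+r^3/n^2)^{-1/D}$ |
| Double exponential | $1$ | $r^{-1/D}$ | $1$ |
| Student | $1$ | $(1+r(r/n)^{2/\alpha})^{-1/D}$ | as $M_r$ |

The change at $\alpha=2$ is familiar from regression with errors at an endpoint; see Hall and Van Keilegom [10].

The table explains the failure reported in [5] for double exponential noise. With a known design, the fault lies with the average, since $M_r\to0$ whenever $r\to\infty$. With an unknown design, no rule is uniformly consistent, even from the best $\kappa n$ points.

Student noise, although heavier, is more favorable when the design is unknown. Uniform consistency is possible exactly when $r/n^{2/(\alpha+2)}\to\infty$. Here $\lambda$ decreases, and the estimator of Section 5.2 looks for the cell in which the retained points rank *lowest*.

We can also answer the question of Banks at the level of rates. Suppose that $F$ has a density with

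$$\int\big(\sqrt{f(t+\delta)}-\sqrt{f(t)}\big)^2dt=O(\delta^2),$$

as in the last four rows. The pair $\theta_\pm$ of Section 5.3, with $h$ a small multiple of $n^{-1/D}$, then shows that the full sample cannot give a rate faster than $n^{-1/D}$. Under H(1) with a known design, any fixed top fraction of the sample attains this rate. Under H(2), $\gamma$ vanishes either nowhere or everywhere on $[t_0,\omega)$. So the same conclusion holds for an unknown design, unless the tail is exactly exponential.

For uniform noise the displayed integral is $O(\delta)$. The same pair gives the full-sample lower bound $n^{-1/(\rho+d)}$, which the single best point already attains.

Our estimators use $F$, $\rho$, $c_\pm$ and $b$, and we do not address adaptation to them. Further smoothness of $\theta$ or $g$ may permit faster rates.

## 5. Proofs of the Theorems

Throughout, $\kappa$ is a sufficiently small constant multiple of $\kappa_0$, and $c$ denotes a positive constant that may change from line to line.

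Theorems 2 and 3 are proved together. Put $a=\lambda$ when the design is known and $a=|\gamma|\lambda$ when it is unknown. Let

$$a_j=a(t_j),\qquad \xi_j=a_j^2w_j^{-d},\qquad I=w_1^{-D}+\sum_{j\le r}\xi_j.$$

Both theorems assert that the minimax risk is of order $I^{-1/D}$. By Lemmas 1 and 2, for indices at most $\kappa_0n$,

$$\xi_i\asymp\xi_j\ \text{ if } i\asymp j,\qquad j\xi_j\asymp np_ja_j^2,\qquad a_j\lesssim w_j^{-\rho},\qquad \xi_j\lesssim w_1^{-D}. \tag{2}$$

### 5.1. The Risk of the Average

*Proof of Theorem 1.* Given $Y_{(r+1)}=u$, the best $r$ locations, taken in random order, are i.i.d. with density $g(x)S(u+\Delta(x))/G(u)$. For $u\ge t_0$, Lemmas 1(d) and 2(a) bound this density by a constant times

$$w(u)^{-d}\exp\{-c_-|x-x_0|^\rho/w(u)^\rho\}. \tag{3}$$

Set $w(u)=1$ for $u<t_0$. By convexity, $E(|\bar X_r-x_0|^4\mid Y_{(r+1)}=u)\lesssim w(u)^4$ in both cases. Moreover,

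$$w(u)^d\lesssim w_r^d\,(1+nG(u)/r).$$

For $u\ge t_r$, this is Lemma 1(c). For $u<t_r$, it follows from $w(u)^d\lesssim G(u)/p_r$ and $np_rw_r^d\asymp r$.

The variable $G(Y_{(r+1)})$ is the $(r+1)$th smallest of $n$ uniform variables. So $nG(Y_{(r+1)})/r$ has $k$th moment at most $(k+1)!$ for every integer $k\ge1$. Therefore

$$E|\bar X_r-x_0|^4\lesssim w_r^4. \tag{4}$$

For the lower bound, take $x_0=0$, $\Delta(x)=c_+|x|^\rho$ and $g=1$. Markov's inequality gives $P(nG(Y_{(r+1)})>4r)\le1/2$. Applied to a binomial count, it also gives $P(nG(Y_{(r+1)})<r/4)\le1/4$.

Outside these two events, $u=Y_{(r+1)}$ satisfies $u\ge t_0$ and $w(u)\asymp w_r$. The conditional density is then $\lesssim w_r^{-d}$ by (3), so the conditional mean of $r^{-1}\sum_{j\le r}|X_{(j)}|$ is $\gtrsim w_r$. All coordinates are nonnegative, so $|\bar X_r|\ge(dr)^{-1}\sum_{j\le r}|X_{(j)}|$. This proves $A_r\gtrsim w_r$. ∎

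When $\lambda$ is bounded away from zero, a skewed interior peak gives the same lower bound. Let $x_0$ be the center of $C$, let $g=1$, and take

$$\Delta(x_0+z)=\tfrac12\{c_++c_--(c_+-c_-)z_1/|z|\}\,|z|^\rho.$$

The conditional bias of the first coordinate of $\bar X_r$ is

$$G(u)^{-1}\int_{z_1>0,\ |z|\le1/2}z_1\{S(u+\Delta(x_0+z))-S(u+\Delta(x_0-z))\}\,dz.$$

The integrand is nonnegative for every $u$. When $nG(u)\asymp r$, the region $|z|\le cw_r$ contributes $\gtrsim\lambda_rw_r^{\rho+1}\asymp w_r$.

### 5.2. Upper Bounds in Theorems 2 and 3

Put $h=1/\lceil I^{1/D}\rceil\asymp I^{-1/D}$ and $R=w_1/h\ge1$. Let $R_0$ be a large constant, chosen last. If $R\le R_0$, then $X_{(1)}$ has risk $\lesssim h$ by (4). Assume from now on that $R>R_0$.

*Levels and weights.* Let $B$ be a large integer constant. Put $j_k=\lceil R^d\rceil B^k$ for $0\le k\le m$, where $m$ is the last index with $j_m\le r/4$. By (2), $R^D\asymp w_1^DI\lesssim r$, so $m\ge1$ for large $R_0$. Define

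$$\nu_k=nh^dp_{j_k},\qquad \beta_k=h^\rho a_{j_k}.$$

By Lemma 2(b),(c), $\nu_{k+1}\ge2\nu_k$ if $B$ is large. We claim that

$$\sum_{k<m}\nu_k\beta_k^2\asymp1,\qquad \sum_{k<m}\beta_k\lesssim1,\qquad \nu_m\gtrsim R^{2\rho}. \tag{5}$$

By (2),

$$w_1^{-D}+\sum_{j<j_0}\xi_j\lesssim R^dw_1^{-D}\asymp R^{-2\rho}I.$$

Hence $I\asymp\sum_{j_0\le j\le r}\xi_j\asymp\sum_{k<m}j_k\xi_{j_k}$, which is the first claim.

Next, $\beta_k\lesssim(h/w_{j_k})^\rho$ and $\nu_k\asymp j_k(h/w_{j_k})^d$. Therefore $j_k\beta_k^{D/\rho}\lesssim\nu_k\beta_k^2\lesssim1$ for $k<m$. The second claim follows because $j_k$ grows geometrically.

Finally, $\beta_k\lesssim R^{-\rho}$ and $\sum_{k<m}\nu_k\le\nu_m$, so the first claim implies the third.

*The estimator.* Choose $n_1=\lfloor n/2\rfloor$ of the ranks $1,\dots,n$ uniformly at random, and call the observations with these ranks *markers*. The index set of the markers is uniformly distributed and independent of the data. The markers and the other $n_2=n-n_1$ observations are therefore independent i.i.d. samples.

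Let $U_k$ be the $j_k$th largest marker response, and put

$$\psi(y)=\sum_{k<m}\beta_k1\{y>U_k\}.$$

Partition $C$ into cubic cells $W$ of side $h$. Below, $i$ ranges over the non-markers.

For known design, every cell is *eligible*, and

$$T(W)=\sum_{i:\,X_i\in W}\psi(Y_i)/g(X_i).$$

For unknown design, let $N(W)=\#\{i:X_i\in W,\ Y_i>U_m\}$. Call $W$ eligible if $N(W)\ge c_*\nu_m$, where $c_*$ is a small constant. For eligible cells put

$$T(W)=\frac{\sigma\nu_m}{N(W)}\sum_{i:\,X_i\in W}\psi(Y_i),$$

where $\sigma=1$ if $\lambda$ is nondecreasing and $\sigma=-1$ otherwise. For ineligible cells put $T(W)=-\infty$.

If fewer than $j_m$ of the ranks $1,\dots,r$ belong to markers, let $\hat x=X_{(1)}$. Otherwise every $T(W)$ can be computed from $(X_{(1)},\dots,X_{(r)})$ and the chosen ranks. In that case, let $\hat x$ be the center of a cell that maximizes $T$ among the cells within distance $Rw_1=R^2h$ of $X_{(1)}$.

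*The thresholds.* Let $\Omega$ be the event that $j_k/2\le n_1G(U_k)\le2j_k$ for all $k\le m$. Binomial tail bounds give $P(\Omega^c)\lesssim e^{-cR^d}$.

Put $q_k=S(U_k)$. On $\Omega$, Lemma 2 gives $U_k\in[t_0,\omega)$ and $q_k\asymp p_{j_k}$. For large $B$ it also gives $q_{k+1}\ge2q_k$. Hence, by (5),

$$\sum_{k,l<m}\beta_k\beta_l\,q_{\min(k,l)}\le\sum_{k,l<m}\beta_k\beta_l\sqrt{q_kq_l}\;2^{-|k-l|/2}\lesssim\sum_{k<m}\beta_k^2q_k\asymp\frac1{nh^d}. \tag{6}$$

On $\Omega$ we also have $w(t)\gtrsim w_1$ for $t\in[U_m,U_0]$. By Lemma 1(a),(b), there is thus a constant $c_0$ such that

$$S,\ \lambda,\ f,\ a\ \text{ have the same order at } t+\delta \text{ as at } t,\qquad t\in[U_m,U_0],\ \ 0\le\delta\le c_0w_1^\rho. \tag{7}$$

Let $\mathcal F$ be generated by the markers and their indices. For unknown design, let it also contain $X_i$ and $1\{Y_i>U_m\}$ for all non-markers.

**Lemma 3.** *On $\Omega$ there are a nonincreasing function $\mu$ on $[0,\infty)$ and a number $s\gtrsim1$, both determined by the markers, with the following properties.*

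(a) *$\mu(0)-\mu(\delta)\asymp s\delta/h^\rho$ for $0\le\delta\le c_0w_1^\rho$.*

(b) *For eligible $W$, $\bar T(W)=E(T(W)\mid\mathcal F)$ is an average of values $\mu(\Delta(x))$ with $x\in W$.*

(c) *For eligible $W$ and $z>0$, $P(|T(W)-\bar T(W)|>z\mid\mathcal F)\lesssim e^{-cz}$.*

*Proof.* For known design, take $\mu(\delta)=n_2h^d\sum_{k<m}\beta_kS(U_k+\delta)$ and $s=1$. Then $\bar T(W)=h^{-d}\int_W\mu(\Delta(x))\,dx$, which is (b). By (7) and (5),

$$-\mu'(\delta)\asymp\sum_{k<m}\nu_k\beta_k\lambda_{j_k}\asymp h^{-\rho}$$

in the stated range, which gives (a). The summands of $T(W)$ are conditionally independent, and they are bounded by a constant by (5). Their total variance is $\lesssim1$ by (6). Bernstein's inequality gives (c).

For unknown design, put

$$\pi_k(\delta)=\frac{S(U_k+\delta)}{S(U_m+\delta)}=\exp\Big(-\int_{U_m}^{U_k}\lambda(t+\delta)\,dt\Big),$$

with $\pi_k(\delta)=0$ if $U_k+\delta\ge\omega$. Each $\sigma\pi_k$ is nonincreasing. Take $\mu=\sigma\nu_m\sum_{k<m}\beta_k\pi_k$.

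Given $\mathcal F$, the responses counted by $N(W)$ are independent, and $Y_i>U_k$ has probability $\pi_k(\Delta(X_i))$. This proves (b).

Since $\lambda$ is monotone and $|\lambda'|=a\lambda$, (7) gives, for $0\le\delta\le c_0w_1^\rho$,

$$-\sigma\pi_k'(\delta)=\pi_k(\delta)\int_{U_m}^{U_k}(a\lambda)(t+\delta)\,dt\asymp\frac{q_k}{q_m}\Lambda_k,\qquad \Lambda_k:=\int_{U_m}^{U_k}a\lambda\,dt.$$

So (a) holds with $s=h^\rho\sum_{k<m}\nu_k\beta_k\Lambda_k$. Restricting the integral to $[U_{k+1},U_k]$ gives

$$\Lambda_k\gtrsim a_{j_k}\log(q_{k+1}/q_k)\gtrsim a_{j_k}.$$

Thus $s\gtrsim1$ by (5).

Lemma 1(d) gives $\pi_k(\Delta(X_i))\lesssim q_k/q_m$. By (6), the conditional variance of $T(W)$ is therefore

$$\lesssim\frac{\nu_m^2}{N(W)}\cdot\frac1{nh^dq_m}\asymp\frac{\nu_m}{N(W)}\lesssim1.$$

Each summand is at most $c_*^{-1}\sum_{k<m}\beta_k\lesssim1$ in absolute value. Bernstein's inequality again gives (c). ∎

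*Completion of the upper bounds.* Let $W_0$ be the cell containing $x_0$. On $W_0$ we have $\Delta\le c_+h^\rho\le c_0w_1^\rho$, if $R_0$ is large.

For unknown design, $N(W_0)$ is binomial given the markers, and on $\Omega$ its mean is $\asymp\nu_m$ by (7). Choose $c_*$ so that this mean is at least $2c_*\nu_m$. By (5), $W_0$ is then ineligible with conditional probability at most $e^{-cR^{2\rho}}$.

Let $\mathcal E$ be the event that:

* $\Omega$ holds and $W_0$ is eligible;
* at least $j_m$ of the first $r$ ranks belong to markers;
* $|X_{(1)}-x_0|\le Rw_1$.

The second requirement fails with probability at most $e^{-cr}$, by Hoeffding's bound for sampling without replacement. The third fails with probability $\lesssim R^{-4}$, by (4). Since $r\gtrsim R^D$, we obtain $P(\mathcal E^c)\lesssim R^{-4}$.

We always have $|\hat x-x_0|\le|X_{(1)}-x_0|+2R^2h$, and the right side has $L^2$ norm $\lesssim R^2h$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $\lesssim h$ to the risk.

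Put $z(W)=\operatorname{dist}(x_0,W)/h$. On $\mathcal E$, the cell $W_0$ is a candidate, and every candidate has $z(W)\le2R^2$. Suppose that $\Omega$ holds, that $W_0$ and $W$ are eligible, and that $1\le z(W)\le2R^2$. By (1) and Lemma 3(a),(b),

$$\mu(0)-\bar T(W_0)\lesssim s,\qquad \mu(0)-\bar T(W)\gtrsim s\min(z(W),R)^\rho\gtrsim s\,z(W)^{\rho/2}.$$

Hence $\bar T(W_0)-\bar T(W)\gtrsim z(W)^{\rho/2}$ once $z(W)$ exceeds a constant. By Lemma 3(c),

$$P(T(W)\ge T(W_0)\mid\mathcal F)\lesssim\exp(-cz(W)^{\rho/2}).$$

There are $O((1+z)^d)$ cells with $z(W)\le z$. Therefore

$$E\big(|\hat x-x_0|1_{\mathcal E}\big)\lesssim h\sum_W(1+z(W))\exp(-cz(W)^{\rho/2})\lesssim h.$$

Finally, averaging $\hat x$ over the choice of marker ranks gives a nonrandomized function of the ranked locations, with no larger risk. ∎

### 5.3. Lower Bounds in Theorems 2 and 3

Now put $h=\eta I^{-1/D}\le\eta w_1$, where $\eta$ is a small constant. Implied constants below do not depend on $\eta$. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

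*Two peaks.* Let $x_*$ be the center of $C$, and put

$$x_\pm=x_*\pm(h,0,\dots,0),\qquad \Delta_*(x)=\tfrac12(c_-+c_+)|x-x_*|^\rho.$$

Let $\Delta_\pm(x)$ be the median of the three numbers

$$c_-|x-x_\pm|^\rho,\qquad \Delta_*(x),\qquad c_+|x-x_\pm|^\rho.$$

Then $\theta_\pm=-\Delta_\pm$ belongs to $\Theta$ and has its maximum value $0$ at $x_\pm$.

Since $c_-<c_+$, there is a constant $L$ such that $\Delta_+=\Delta_-=\Delta_*$ outside $V=\{|x-x_*|\le Lh\}$. On $V$, all three functions are at most $\delta_*=c_+(L+1)^\rho h^\rho$.

*A fixed threshold.* By Lemma 2(c), there is an integer constant $Q$ such that $u=t_{Qr}$ satisfies $nG(u)\ge40r$ for all $\theta$ and $g$. We require $\kappa\le\kappa_0/Q$. By Chebyshev's inequality, at least $r$ responses exceed $u$ with probability at least $9/10$.

For $y\in[u,t_1]$, Lemma 1(c) gives $\delta_*\lesssim\eta^\rho w(y)^\rho$. For small $\eta$, each of $S,\lambda,f,a$ therefore has the same order at $y+\delta$ as at $y$, for all $0\le\delta\le\delta_*$. Splitting $[u,t_1]$ at the points $t_{2^k}$ and using (2), we also get

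$$n\int_u^{t_1}a^2f\,dy\lesssim\sum_{k:\,2^k\le Qr}2^k\xi_{2^k}\lesssim I. \tag{8}$$

We shall use the following elementary bound. If $\phi$ is positive and absolutely continuous on $[0,\delta_*]$, then for $\delta,\delta'$ in this interval,

$$\big(\sqrt{\phi(\delta)}-\sqrt{\phi(\delta')}\big)^2\le\delta_*^2\,\|(\log\phi)'\|_\infty^2\,\|\phi\|_\infty. \tag{9}$$

*Known design.* Reduce each observation to $(X_i,\max(Y_i,u))$, and let $P_\pm$ be its law under $(\theta_\pm,g)$. The conditional laws given $X=x$ agree for $x\notin V$. For $x\in V$, their squared Hellinger distance has three parts.

1. The atom at $u$ has mass $F(u+\Delta_\pm(x))\ge1/2$. It contributes $\lesssim\delta_*^2f(u)^2\lesssim\delta_*^2\lambda_r^2p_r\lesssim\delta_*^2I/n$, by (2).
2. On $(u,t_1]$ we have $(\log f)'=-(1+\gamma)\lambda$. By (9) and (8), this range contributes $\lesssim\delta_*^2I/n$.
3. The range $(t_1,\infty)$ contributes at most $2p_1\asymp w_1^{-d}/n$.

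Integrating over $V$ gives

$$nH^2(P_+,P_-)\lesssim h^d\big(h^{2\rho}I+w_1^{-d}\big)\le\eta^D+\eta^d. \tag{10}$$

*Unknown design.* We choose the two designs so that the locations of the points above $u$ have the same law. Put

$$g_\pm(x)=\frac1Z\,\frac{S(u+\Delta_*(x))}{S(u+\Delta_\pm(x))}\quad(x\in V),\qquad g_\pm(x)=\frac1Z\quad(x\notin V).$$

Reflection of the first coordinate about $1/2$ fixes $\Delta_*$ and exchanges $\Delta_+$ with $\Delta_-$. So the normalizing constant $Z$ is the same for both signs. The logarithm of the displayed ratio of tails is $O(\delta_*\lambda(u))=O(\eta^\rho)$. Hence $g_\pm\in\mathcal G$ for small $\eta$.

Reduce each observation to $(X_i,Y_i)$ if $Y_i>u$, and to a blank symbol otherwise. Let $P_\pm$ be its law under $(\theta_\pm,g_\pm)$. On $V\times(u,\infty)$ its density is

$$Z^{-1}S(u+\Delta_*(x))\,\phi_y(\Delta_\pm(x)),\qquad \phi_y(\delta)=\frac{f(y+\delta)}{S(u+\delta)}.$$

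The two densities agree for $x\notin V$. Since $\int_u^\infty\phi_y(\delta)\,dy=1$, the blank symbol also has the same probability under both laws.

For $u<y\le t_1$ and almost every $\delta\in[0,\delta_*]$,

$$\partial_\delta\log\phi_y(\delta)=-(\gamma\lambda)(y+\delta)-\{\lambda(y+\delta)-\lambda(u+\delta)\}.$$

Its absolute value is $\lesssim a(y)+\Lambda(y)$, where $\Lambda(y)=\int_u^ya\lambda\,dt$. Integration by parts, with $\Lambda(u)=0$ and $\lambda S=f$, gives

$$\int_u^{t_1}\Lambda^2f\,dy=-\Lambda(t_1)^2S(t_1)+2\int_u^{t_1}\Lambda af\,dy.$$

The Cauchy–Schwarz inequality then yields Hardy's inequality

$$\int_u^{t_1}\Lambda^2f\,dy\le4\int_u^{t_1}a^2f\,dy.$$

By (9) and (8), the set $V\times(u,t_1]$ therefore contributes $\lesssim h^d\delta_*^2I/n$ to $H^2(P_+,P_-)$. The set $V\times(t_1,\infty)$ contributes $\lesssim h^dp_1$. Thus (10) holds in this case too.

*Conclusion.* In either case, choose $\eta$ so that $nH^2(P_+,P_-)\le1/100$. The two laws of the reduced sample are then within $1/10$ in total variation.

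Whenever at least $r$ responses exceed $u$, the reduced sample determines the best $r$ pairs. For known design it also contains all the design points. The two laws of the available data are therefore within $3/10$ in total variation.

Since $|x_+-x_-|=2h$, every estimator satisfies

$$P_{\theta_+}(|\hat x-x_+|\ge h)+P_{\theta_-}(|\hat x-x_-|\ge h)\ge7/10.$$

Its maximal risk is thus at least $7h/20$, a constant multiple of $I^{-1/D}$. Both peaks have height $0$, so revealing $\theta(x_0)$ does not affect the bound. Together with Section 5.2, this proves Theorems 2 and 3. ∎
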